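# A SHORT PROOF OF ASYMPTOTIC LINEARITY AND THE COVARIANCE EXPANSION FOR PRIVATE GEODESIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the main theorem of Anonymous (2026) on differentially private geodesic regression. That theorem provides a linear representation, a central limit theorem, and a conditional covariance expansion for a noisy, ridge-regularized, projected Newton step. We bound the remainder pathwise by the product of a factor determined by the pilot and a factor that does not involve the pilot. One expectation controls the second factor, and all three conclusions follow together. The argument allows an unbounded working set and covers every ridge sequence in the original statement. It also relaxes the upper bound on the ridge from $o(m^{-1/2})$ to $o(m^{-1/4})$, where $m$ is the inference sample size.

## 1 INTRODUCTION

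Geodesic regression extends the linear model to responses on a Riemannian manifold (Fletcher, 2013). When the responses are confidential, both the fit and its uncertainty must be released privately. Private confidence regions are available for Euclidean M-estimators (Avella-Medina et al., 2023; Chen et al., 2026) and for Fréchet means (Jiang et al., 2026). For geodesic regression, Kulkarni & Soto (2025) give a private point estimator. Anonymous (2026), called *the source paper* below, obtains confidence regions under Gaussian differential privacy (Dong et al., 2022) by taking one noisy Newton step from a pilot estimate.

The central result of the source paper is its Theorem 3, on which all of its confidence regions rest. The linear representation and the central limit theorem in that result follow the classical theory of one-step estimators (Bickel, 1975; van der Vaart, 1998, Section 5.7). The conditional covariance expansion is harder, because convergence in probability does not control second moments. The noisy Hessian can degenerate, and then only the ridge $\lambda$ limits the step. The hypotheses allow an unbounded working set and allow $1/\lambda$ to grow faster than every power of the sample size.

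The standard moment results do not cover this situation. The delta method for moments assumes polynomial growth (Cramér, 1946, Section 27.7; Oehlert, 1992). Huang & Huo (2015) bound the mean squared error of a one-step estimator, but they assume a compact parameter space and do not obtain a covariance expansion.

Our proof has two ingredients. Let $\varepsilon$ be the pilot error plus the ridge, and let $U$ be the size of the sampling and privacy noise *at the true parameter*.

- A deterministic inequality bounds the remainder of the final, projected estimator by $C(\varepsilon+U)^2\lambda^{-U^2/t^2}$ whenever $\varepsilon\le t$, for constants $C$ and $t$.
- A sub-Gaussian calculation gives $\mathbb E e^{cmU^2}\le C$.

The ridge condition $\log(1/\lambda)=o(m)$ turns the last factor of the first bound into $e^{o(m)U^2}$, which the second bound absorbs. Since $U$ does not involve the pilot, conditioning on the pilot requires no further estimate.

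The closest work is Appendix E of the source paper, which contains the only earlier proof of the full theorem known to us. Table 1 compares the two arguments.

Table 1: What each proof of the main theorem requires.

| | Source paper (E.1, E.3, E.4) | This paper (B.1, B.2) |
|---|---|---|
| Preliminary results | Four lemmas and the consistency theorem | Two lemmas |
| Bounds on the remainder | In probability, again in conditional $L^2$, and again after projection | One pathwise bound, projection included |
| Probabilistic input to those bounds | Laws of large numbers, stochastic orders, a conditional tail bound, and three conditional moment bounds | One unconditional expectation, proved here |
| Convergence and perturbation bounds for the inverse Hessian | Used | Not used |

Several ideas are borrowed. The Taylor expansion of a Newton step is classical. The source paper already uses nonexpansiveness of the projections and offsets $1/\lambda$ by exponential concentration. Kuchibhotla (2018) advocates proving a deterministic inequality before introducing randomness, and does so for roots of estimating equations. Our exponential moment is a standard fact, which we derive from the convexity bound of Hoeffding (1963) and the Gaussian averaging used by Hsu et al. (2012). Our contribution is the product bound with the ridge raised to a pilot-free exponent, which makes the separate estimates in Table 1 unnecessary.

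Section 2 recalls the estimator and the assumptions, Section 3 states the results, and Section 4 concludes. Appendix A shows why the ridge cannot be ignored, and Appendix B contains the proofs.

## 2 METHODOLOGY

The model and the estimator are those of the source paper. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and we suppress sample-size subscripts.

### 2.1 GEODESIC REGRESSION IN COORDINATES

The observations are i.i.d. copies of $W=(X,Y)$, where $X\in\mathbb R^{d_x}$ and $Y$ lies in a $d$-dimensional Riemannian manifold $(\mathcal M,\rho)$. A parameter $\theta=(p,v_1,\dots,v_{d_x})$, with $v_j\in\mathcal T_p\mathcal M$, defines the regression map $\gamma_\theta(x)=\mathrm{Exp}_p(\sum_jx_jv_j)$. The target $\theta_0$ minimizes $\mathbb E\rho^2\{Y,\gamma_\theta(X)\}$.

Fix a chart $\phi$ around $\theta_0$ with values in $\mathbb R^k$, where $k=d(1+d_x)$, and put $\eta_0=\phi(\theta_0)$. Define

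$$\ell(w,\eta)=\tfrac12\rho^2\{y,\gamma_{\phi^{-1}(\eta)}(x)\},\qquad \psi=\nabla_\eta\ell,\qquad H=\nabla^2_\eta\ell,\qquad M=\psi\psi^\top,$$

and set $A_0=\mathbb EH(W,\eta_0)$ and $J_0=\mathrm{Var}\,\psi(W,\eta_0)$.

### 2.2 THE PRIVATE ONE-STEP ESTIMATOR

Let $K$ be a fixed closed convex subset of the range of $\phi$. The data are divided into a pilot sample $\mathcal D_1$ and an inference sample $\mathcal D_2$ of size $m$ (denoted $n_2$ in the source paper). The first stage supplies a pilot $\widetilde\eta\in K$. Write $\mathcal F_1=\sigma(\mathcal D_1,\widetilde\eta)$.

The second stage evaluates $\psi$, $H$ and $M$ at the pilot for each observation in $\mathcal D_2$. It clips them to norms at most $c_\psi$, $c_H$ and $c_M$, averages them, and adds noises $Z_\psi$, $Z_H$ and $Z_M$. Call the results $\psi^{dp}$, $H^{dp}$ and $M^{dp}$. The noises are independent of one another and of the data and pilot. Their entries are independent centered Gaussians with standard deviations

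$$\sigma_j=\frac{2c_j}{\mu_jm},\qquad j\in\{\psi,H,M\},$$

where the $\mu_j>0$ are the privacy budgets.

Let $\Pi_K$ be the projection onto $K$. Let $\Pi_+$ be symmetrization followed by Frobenius projection onto the positive semidefinite cone. For a ridge $\lambda>0$, define

$$\widehat H=\Pi_+(H^{dp})+\lambda I,\qquad \widehat\eta=\Pi_K\big(\widetilde\eta-\widehat H^{-1}\psi^{dp}\big),\qquad \widehat V=\widehat H^{-1}\Big\{\frac{\Pi_+(M^{dp})}{m}+\sigma_\psi^2I\Big\}\widehat H^{-1}.$$

### 2.3 ASSUMPTIONS

Limits are taken as $m\to\infty$, with the dimensions, budgets and clipping levels held constant.

**Assumption 1** (derivative bounds). *The point $\eta_0$ is interior to $K$. For every $w$ in the support of $W$, the function $\ell(w,\cdot)$ is twice continuously differentiable on $K$. There are constants $G_\psi,G_H,L_H$ such that, for all such $w$ and all $\eta,\eta'\in K$,*

$$\|\psi(w,\eta)\|\le G_\psi,\qquad \|H(w,\eta)\|\le G_H,\qquad \|H(w,\eta)-H(w,\eta')\|\le L_H\|\eta-\eta'\|.$$

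**Assumption 2** (identifiability). *$\mathbb E\psi(W,\eta_0)=0$ and $A_0\succ0$.*

**Assumption 3** (inactive clipping). *$c_\psi\ge G_\psi$, $c_H\ge G_H$ and $c_M\ge G_\psi^2$.*

**Assumption 4** (pilot). *$\mathcal D_2$ is independent of $\mathcal F_1$, and $\|\widetilde\eta-\eta_0\|=o_p(m^{-1/4})$.*

**Assumption 5** (ridge). *$\lambda=o(m^{-1/4})$ and $\log(1/\lambda)=o(m)$.*

In the setting of the source paper, these conditions follow respectively from its Assumptions 3–7. The last of those imposes the stronger requirement $\lambda=o(m^{-1/2})$. Its Assumptions 1–2 concern the predictor support and the local geometry, and we do not need them once the derivative bounds hold.

## 3 THEORETICAL RESULTS

Theorem 1 contains the whole of Theorem 3 of the source paper, together with a quantitative remainder bound. The two corollaries recover the other asymptotic results of its Section 3. Its privacy guarantee is logically separate, and we do not revisit it.

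### 3.1 ASYMPTOTIC LINEARITY AND CONSISTENCY

Put

$$\xi=\frac1m\sum_{i\in\mathcal D_2}\psi(W_i,\eta_0)+Z_\psi,\qquad \varepsilon=\|\widetilde\eta-\eta_0\|+\lambda,$$

$$\Sigma=A_0^{-1}\Big(\frac{J_0}{m}+\sigma_\psi^2I\Big)A_0^{-1},\qquad V_0=A_0^{-1}J_0A_0^{-1}.$$

**Theorem 1** (Linear representation, CLT, and covariance expansion). *Under Assumptions 1–5,*

$$\widehat\eta-\eta_0=-A_0^{-1}\xi+r,\qquad \|r\|=o_p(m^{-1/2}),\tag{1}$$

$$\sqrt m\,(\widehat\eta-\eta_0)\Rightarrow N(0,V_0),\tag{2}$$

$$\mathrm{Cov}(\widehat\eta\mid\mathcal F_1)=\Sigma+o_p(m^{-1}).\tag{3}$$

*Moreover, there are constants $t,C>0$ such that, for all large $m$,*

$$\mathbb E(\|r\|^2\mid\mathcal F_1)\le C(\varepsilon^4+m^{-2})\qquad\text{on the event }\{\varepsilon\le t\}.\tag{4}$$

The pilot error and the ridge enter (4) only through their sum. This is why the same rate $o(m^{-1/4})$ suffices for both.

**Corollary 1** (Consistency). *If the pilot rate in Assumption 4 is weakened to $o_p(1)$, then still $\widehat\eta\to\eta_0$ and $\phi^{-1}(\widehat\eta)\to\theta_0$ in probability.*

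### 3.2 COVARIANCE ESTIMATION AND CONFIDENCE REGIONS

**Corollary 2** (Wald inference). *Let Assumptions 1–5 hold, and let $g$ be a continuously differentiable map from a neighborhood of $\eta_0$ to $\mathbb R^q$. Put $G=Dg(\eta_0)$ and $\widehat G=Dg(\widehat\eta)$. Then*

$$\sqrt m\,\{g(\widehat\eta)-g(\eta_0)\}\Rightarrow N(0,GV_0G^\top),\qquad \widehat G\widehat V\widehat G^\top=G\Sigma G^\top+o_p(m^{-1}).$$

*If $GV_0G^\top\succ0$, then*

$$\{g(\widehat\eta)-g(\eta_0)\}^\top(\widehat G\widehat V\widehat G^\top)^{-1}\{g(\widehat\eta)-g(\eta_0)\}\Rightarrow\chi^2_q.$$

The identity map gives Theorem 4 and Corollary 1 of the source paper. Taking $g(\eta)$ to be the local coordinates of the fitted point $\gamma_{\phi^{-1}(\eta)}(x)$ gives its Theorem 5.

## 4 CONCLUDING REMARKS

One pathwise inequality controls the remainder both in probability and in conditional mean square. Independence of the pilot and $\mathcal D_2$ is used only for (3) and (4). Hence, as in the nonprivate theory, (1), (2) and the Wald limits remain valid when a pilot with the required rate is computed from the inference sample itself.

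The expansion (3) remains a first-order statement. If $\varepsilon=O_p(m^{-1/2})$, our proof improves its error to $O_p(m^{-3/2})$, but the privacy term $\sigma_\psi^2$ has order $m^{-2}$. Neither our proof nor the original one separates that term from the error.

## A AN ILLUSTRATIVE EXAMPLE

This example is not used in the proofs. It shows that $K$ can be unbounded and that (3) can then fail without a lower bound on the ridge.

Take $\mathcal M=\mathbb R$, $d_x=1$, $\phi^{-1}(\eta)=(\tanh\eta_1,\tanh\eta_2)$ and $K=\mathbb R^2$. Let $X$ and $Y$ be independent and uniform on $\{-1,0,1\}$ and $\{-1,1\}$, respectively. Then $\eta_0=0$, $H(w,0)=(1,x)^\top(1,x)$ and $A_0=\mathrm{diag}(1,2/3)$. With $\mathcal D_1=\varnothing$, $\widetilde\eta=0$ and large enough clipping levels, Assumptions 1–4 hold.

With probability $3^{-m}/2$, all predictors vanish and $(Z_H)_{22}\le0$. On this event $H^{dp}_{22}\le0$, so $\Pi_+(H^{dp})$ is singular and $\lambda$ is an eigenvalue of $\widehat H$. Given the data and $Z_H$, the estimator has covariance $\sigma_\psi^2\widehat H^{-2}$. The law of total variance therefore gives

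$$\mathrm{tr}\,\mathrm{Cov}(\widehat\eta)\ge\tfrac12\,3^{-m}\sigma_\psi^2\lambda^{-2},$$

which diverges for $\lambda=2^{-m}$.

## B TECHNICAL PROOFS

Projection onto a nonempty closed convex subset of a Euclidean space is 1-Lipschitz, so $\Pi_K$ and $\Pi_+$ are 1-Lipschitz. Beyond this fact and elementary inequalities, the proof of Theorem 1 uses only the i.i.d. central limit theorem and Slutsky's lemma. The letter $C$ denotes constants that may change between occurrences but do not depend on $m$, $\lambda$ or the realization.

A bar denotes an average over $\mathcal D_2$. Since clipping is inactive,

$$\psi^{dp}=\bar\psi(\widetilde\eta)+Z_\psi,\qquad H^{dp}=\bar H(\widetilde\eta)+Z_H.$$

Recall that $r=\widehat\eta-\eta_0+A_0^{-1}\xi$, and define

$$Q=\big(\xi,\ \bar H(\eta_0)-A_0,\ Z_H\big)\in\mathbb R^{k+2k^2},\qquad U=\|Q\|,\qquad T=\varepsilon+U.$$

The vector $Q$ does not involve the pilot.

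### B.1 AUXILIARY LEMMAS

**Lemma 1.** *Under Assumptions 1–3, there are constants $t,C>0$ such that, whenever $\varepsilon\le t$,*

$$\|r\|\le C\,T^2\,\lambda^{-U^2/t^2}.$$

*Proof.* Let $\delta=\widetilde\eta-\eta_0$, and let $h=\delta-\widehat H^{-1}\psi^{dp}$ be the error before projection. On the segment from $\eta_0$ to $\widetilde\eta$, we have $\|\bar H-A_0\|\le U+L_H\|\delta\|$. Integrating along this segment gives the first bound below, and $\Pi_+(A_0)=A_0$ gives the second:

$$\|\psi^{dp}-\xi-A_0\delta\|\le(U+L_H\|\delta\|)\|\delta\|,\qquad \|\widehat H-A_0\|\le2U+L_H\|\delta\|+\sqrt k\,\lambda.$$

Since $\widehat Hh+\xi=(\widehat H-A_0)\delta-(\psi^{dp}-\xi-A_0\delta)$, the constant $b=3+2L_H+\sqrt k$ satisfies

$$\|\widehat H-A_0\|\le bT,\qquad \|\widehat Hh+\xi\|\le bT^2.\tag{5}$$

Let $\kappa>0$ be the least eigenvalue of $A_0$. Choose $t>0$ so small that $2bt\le\min(1,\kappa/2)$ and $K$ contains the closed ball of radius $8t/\kappa$ about $\eta_0$. Suppose $\varepsilon\le t$, so that in particular $\lambda\le1$.

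If $T\le2t$, then (5) gives $\widehat H\succeq(\kappa/2)I$ and $\|\widehat Hh\|\le2T$. Hence $\|h\|\le4T/\kappa$, and $\eta_0+h\in K$. The projection is thus inactive, and

$$\|A_0r\|=\|(\widehat Hh+\xi)-(\widehat H-A_0)h\|\le(b+4b/\kappa)T^2.$$

This proves the claim because $\lambda^{-U^2/t^2}\ge1$.

If $T>2t$, then $\|\xi\|\le T\le T^2/(2t)$, so (5) gives $\|\widehat Hh\|\le CT^2$. Since $\Pi_K(\eta_0)=\eta_0$ and $\widehat H\succeq\lambda I$,

$$\|r\|\le\|h\|+\|\xi\|/\kappa\le CT^2\lambda^{-1}.$$

Here $U=T-\varepsilon>t$, so $\lambda^{-1}\le\lambda^{-U^2/t^2}$. □

**Lemma 2.** *Under Assumptions 1–2, there are constants $c,C>0$ such that $\mathbb Ee^{cmU^2}\le C$ for all $m$.*

*Proof.* The vector $Q$ is an average of $m$ i.i.d. centered vectors of norm at most $G_\psi+2G_H$, plus the independent Gaussian vector $(Z_\psi,0,Z_H)$. A centered variable $S$ with $|S|\le a$ satisfies $\mathbb Ee^S\le\cosh a\le e^{a^2/2}$, because the exponential lies below its chord on $[-a,a]$. Multiplying moment generating functions gives, for every vector $s$,

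$$\mathbb Ee^{\langle s,Q\rangle}\le e^{\tau\|s\|^2/(2m)},\qquad \tau=(G_\psi+2G_H)^2+\frac{4c_\psi^2}{\mu_\psi^2}+\frac{4c_H^2}{\mu_H^2}.$$

Substitute $s=\sqrt{m/(2\tau)}\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector, and average over $\Gamma$. By Tonelli's theorem,

$$\mathbb Ee^{mU^2/(4\tau)}\le\mathbb Ee^{\|\Gamma\|^2/4}=2^{(k+2k^2)/2}.\qquad\square$$

### B.2 PROOF OF THEOREM 1

*Proof.* Because $\log(1/\lambda)=o(m)$, we have $\lambda^{-2/t^2}\le e^{cm/2}$ for all large $m$. Also,

$$T^4\le8(\varepsilon^4+U^4)\le C(\varepsilon^4+m^{-2})\,e^{cmU^2/2},$$

by the inequality $x^2\le2e^x$ at $x=cmU^2/2\ge0$. Squaring the bound in Lemma 1 therefore yields, for all large $m$,

$$\|r\|^2\le C(\varepsilon^4+m^{-2})\,e^{cmU^2}\qquad\text{on }\{\varepsilon\le t\}.\tag{6}$$

By Assumptions 4–5, $\varepsilon^4=o_p(m^{-1})$, and in particular $\mathbb P(\varepsilon\le t)\to1$. The exponential in (6) is $O_p(1)$ by Lemma 2 and Markov's inequality. This proves (1). Since $\sqrt m\,Z_\psi=o_p(1)$, the central limit theorem and Slutsky's lemma give (2).

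The variable $\varepsilon$ is $\mathcal F_1$-measurable and $U$ is independent of $\mathcal F_1$. Taking conditional expectations in (6) and applying Lemma 2 proves (4). Thus $R:=\mathbb E(\|r\|^2\mid\mathcal F_1)=o_p(m^{-1})$.

Finally, $-A_0^{-1}\xi$ is centered, is independent of $\mathcal F_1$, and has covariance $\Sigma=O(m^{-1})$. The conditional covariance of $\widehat\eta$ exists because $\|\widehat\eta-\widetilde\eta\|\le(G_\psi+\|Z_\psi\|)/\lambda$. Expanding it and applying the Cauchy–Schwarz inequality gives

$$\|\mathrm{Cov}(\widehat\eta\mid\mathcal F_1)-\Sigma\|\le2\sqrt{R\,\mathrm{tr}\,\Sigma}+R=o_p(m^{-1}),$$

which is (3). □

### B.3 PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* The derivation of (6) did not use the pilot rate. If $\varepsilon=o_p(1)$, then (6) and Lemma 2 give $r=o_p(1)$ and $\|\xi\|\le U=O_p(m^{-1/2})$. Hence $\widehat\eta\to\eta_0$ in probability, and continuity of $\phi^{-1}$ gives the second claim. □

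*Proof of Corollary 2.* This routine deduction follows the source paper. Since $T=o_p(1)$, (5) gives $\widehat H\to A_0$ in probability. Assumption 1 implies

$$\|\bar M(\widetilde\eta)-\bar M(\eta_0)\|\le2G_\psi G_H\|\widetilde\eta-\eta_0\|=o_p(1).$$

The law of large numbers, $Z_M=o_p(1)$ and continuity of $\Pi_+$ then give $\Pi_+(M^{dp})\to J_0$ in probability. Because $m\sigma_\psi^2\to0$, both $m\widehat V$ and $m\Sigma$ converge to $V_0$ in probability.

Continuous differentiability of $g$ and (2) give $\widehat G\to G$ in probability and

$$g(\widehat\eta)-g(\eta_0)=G(\widehat\eta-\eta_0)+o_p(m^{-1/2}).$$

All three assertions now follow from Slutsky's lemma and the continuous mapping theorem. □
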